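# DETERMINING NONATOMIC FINITELY ADDITIVE PROBABILITIES: A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a nonatomic finitely additive probability on a $\sigma$-field, and let $\operatorname{cof}(\mathcal N)$ be the cofinality of the Lebesgue null ideal. If $\mathcal C$ is a union of fewer than $\operatorname{cof}(\mathcal N)$ Vapnik-Červonenkis classes, then $2^{\mathfrak c}$ purely finitely additive probabilities agree with $\mu$ on the field generated by $\mathcal C$ and lie at variation distance 1 from $\mu$ and from each other. The bound is attained by Lebesgue measure and, when the null events are also given, by a purely finitely additive probability on every infinite $\sigma$-field. For nonatomic $\mu$ of countable Maharam type, determining $\mu$ takes exactly $\operatorname{cof}(\mathcal N)$ classes satisfying a standard entropy bound, and exactly $\mathfrak d$ totally bounded classes. It is consistent with ZFC that $\aleph_1$ events determine a nonatomic purely finitely additive probability, although no $\aleph_1$ events determine any purely finitely additive point mass.

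> "Can you do Addition?" the White Queen asked. "What's one and one and one and one and one and one and one and one and one and one?"
>
> "I don't know," said Alice. "I lost count." (Lewis Carroll, *Through the Looking Glass*)

*Key words and phrases.* Learning, Vapnik-Červonenkis classes, finitely additive probabilities, cardinal characteristics of the continuum.

## 1. Introduction

One Vapnik-Červonenkis (VČ) class, the half-lines, is enough to tell countably additive probabilities on the line apart. Al-Najjar [1] and Stinchcombe [14] argued that no VČ class can do the same for purely finitely additive probabilities. Theorem 1 of [14] asserts that if $\mu$ is purely finitely additive and $\mathcal C$ is countable or is a VČ class, then $2^{\mathfrak c}$ probabilities agree with $\mu$ on the field generated by $\mathcal C$ and are carried by $\mu$-null sets. Here $\mathfrak c$ is the cardinality of the continuum.

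This paper asks how many classes it takes for the indeterminacy to end. For nonatomic probabilities there is a sharp lower bound, provable in ZFC. It cannot be read off from the behavior of point masses, from which [14] proceeds.

**1.1. Determination.** Let $\mathcal X$ be a $\sigma$-field of subsets of $X$. Its members are *events*, and a *probability* is a finitely additive probability on $\mathcal X$. We use the following terms.

- $\mu$ is **purely finitely additive** if for each $\delta<1$ there are events $E_n\downarrow\varnothing$ with $\mu(E_n)\ge\delta$ for all $n$.
- $\mu$ is a **point mass** if it takes only the values 0 and 1.
- $\mu$ is **nonatomic** if $X$ has finite partitions into events of arbitrarily small probability.
- The **distance** between $\mu$ and $\mu'$ is $\sup_{E\in\mathcal X}|\mu(E)-\mu'(E)|$.

For $\mathcal C\subset\mathcal X$, let $\mathcal F^\circ(\mathcal C)$ be the field it generates, and let $M(\mu,\mathcal C)$ be the set of probabilities that agree with $\mu$ on $\mathcal F^\circ(\mathcal C)$. The class $\mathcal C$ **determines** $\mu$ if $M(\mu,\mathcal C)=\{\mu\}$.

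**1.2. Small Classes and Cardinals.** Put $d_\mu(E,F)=\mu(E\Delta F)$, and let $N(\epsilon,\mathcal C)$ be the least number of closed $d_\mu$-balls of radius $\epsilon$ covering $\mathcal C$. Call $\mathcal C$ **$\mu$-small** if
$$\log N(\epsilon,\mathcal C)=O(1/\epsilon)\quad\text{as }\epsilon\downarrow0. \tag{1}$$
This is the entropy bound (8) of [14], written for $d_\mu$ instead of $d_\mu^{1/2}$.

A VČ class is $\mu$-small for every $\mu$. Indeed, its packing numbers are polynomial in $1/\epsilon$, uniformly over finitely supported probabilities [9], and $\mu$ agrees with a finitely supported probability on any finite field. The class of $\mu$-null events is also $\mu$-small.

Small classes are totally bounded, and totally bounded classes are separable. The VČ case of [14] is argued from separability alone, and Example 2.A shows that the last step of that argument is not valid. Nothing below depends on it.

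Three cardinals between $\aleph_1$ and $\mathfrak c$ appear in the results (see [5]).

1. $\operatorname{cof}(\mathcal N)$ is the least size of a family of Lebesgue null sets such that every null set is contained in one of them.
2. $\mathfrak d\le\operatorname{cof}(\mathcal N)$ is the least size of a family in $\mathbb N^{\mathbb N}$ such that every sequence is eventually dominated by one of its members.
3. $\mathfrak u$ is the least size of a base for a free ultrafilter on $\mathbb N$.

Each of $\mathfrak d<\operatorname{cof}(\mathcal N)$, $\mathfrak u<\operatorname{cof}(\mathcal N)$ and $\operatorname{cof}(\mathcal N)<\mathfrak u$ is consistent with ZFC.

The **Maharam type** of a nonatomic $\mu$ is the least size $\tau$ of a dense subset of $(\mathcal X,d_\mu)$. We write $\operatorname{cof}[\tau]^\omega$ for the least size of a family of countable subsets of $\tau$ such that every countable subset is contained in one of them. Thus $\operatorname{cof}[\omega]^\omega=1$ and $\operatorname{cof}[\mathfrak c]^\omega=\mathfrak c$.

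**1.3. The Extent of Indeterminacy.**

**Theorem 1.** *Let $\mu$ be nonatomic. Suppose that $\mathcal C$ is a union of fewer than $\operatorname{cof}(\mathcal N)$ $\mu$-small classes, for instance VČ classes, or a union of fewer than $\mathfrak d$ $d_\mu$-totally bounded classes. Then $M(\mu,\mathcal C)$ contains $2^{\mathfrak c}$ nonatomic, purely finitely additive probabilities that are at distance 1 from $\mu$ and from each other.*

All proofs are in §4. Since $\mu$ and the resulting $\mu'$ are both nonatomic, the convexity theorem of [2] shows that $|\mu(A)-\mu'(A)|$ takes every value in $[0,1)$. If one counts events instead of classes, atoms can be allowed.

**Corollary 1.1.** *If $\mu$ is purely finitely additive and $|\mathcal C|<\min\{\mathfrak u,\operatorname{cof}(\mathcal N)\}$, then $M(\mu,\mathcal C)$ contains $2^{\mathfrak c}$ probabilities at distance 1 from $\mu$. If $\mu$ is also a point mass, then $|\mathcal C|<\mathfrak u$ suffices, and these probabilities can be taken to be point masses.*

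The next result shows that the bounds in Theorem 1 cannot be raised.

**Theorem 2.**

(a) *Let $\mu$ be nonatomic, with Maharam type $\tau$ either countable or of uncountable cofinality. The least number of $\mu$-small classes whose union determines $\mu$ is*
$$\max\{\operatorname{cof}(\mathcal N),\ \operatorname{cof}[\tau]^\omega\}.$$
*For totally bounded classes the least number is $\max\{\mathfrak d,\operatorname{cof}[\tau]^\omega\}$. In each case, that many classes suffice to cover $\mathcal X$.*

(b) *Lebesgue measure on the Borel subsets of $[0,1]$ is determined by $\operatorname{cof}(\mathcal N)$ events.*

(c) *Every infinite $\sigma$-field carries a nonatomic, purely finitely additive probability of countable Maharam type that is determined by its null events together with $\operatorname{cof}(\mathcal N)$ further events.*

A single event is a VČ class, so in (b) and (c) VČ classes are no more efficient than single events.

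A base for a free ultrafilter determines a point mass, so $\mathfrak u$ cannot be dropped from the minimum in Corollary 1.1. In [14, §4.4], the indeterminacy of a general probability is derived from that of the point masses over which it integrates. This suggests that $\operatorname{cof}(\mathcal N)$ could be dropped. It cannot.

**Theorem 3.** *If ZFC is consistent, then so is ZFC together with both of the following.*

(a) *Some class of $\aleph_1$ subsets of $\mathbb N$ determines a nonatomic, purely finitely additive probability on the $\sigma$-field of all subsets of $\mathbb N$.*

(b) *$\mathfrak u=\aleph_2$. Hence, on every $\sigma$-field and for every class of $\aleph_1$ events, each purely finitely additive point mass agrees on the generated field with $2^{\mathfrak c}$ other point masses.*

The results in [1] and [14] concern one VČ class or countably many events. For nonatomic probabilities, the results here

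- give the exact number of VČ classes below which indeterminacy is guaranteed;
- separate the three properties that [14] passes through, since for countable Maharam type it takes $\operatorname{cof}(\mathcal N)$ small classes, $\mathfrak d$ totally bounded classes, or one separable class; and
- show that such a probability can consistently be determined by fewer events than any purely finitely additive point mass.

In one respect the conclusion of Theorem 1 is weaker than the one asserted in [14]: the distance 1 is a supremum, and need not be attained. At this level of generality that is unavoidable, because $\mathcal C$ may include all the null events.

## 2. Examples

The first two examples concern the kind of class that is learned. The third concerns the null events in Theorem 2(c).

**Example 2.A.** Let $\mathcal C=\{[0,s]:s\in[0,1]\}$, and let $\mathcal C_0$ be the subclass with rational $s$. Fix an irrational $r\in(0,1)$. Let $\mu$ and $\mu'$ vanish on finite sets, with $\mu$ carried by a sequence increasing to $r$ and $\mu'$ by a sequence decreasing to $r$. Both are purely finitely additive, they agree on $\mathcal F^\circ(\mathcal C_0)$, and $\mathcal C_0$ is $d_\mu$-dense in $\mathcal C$. Yet $\mu([0,r])=1$ and $\mu'([0,r])=0$.

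So agreement does not pass from a dense subclass to the whole class, as [14, Lemma 4.5] requires. No argument from separability alone could work, since $\mathcal X$ itself is separable for the probability in Theorem 2(c).

**Example 2.B.** Let $\nu$ be an accumulation point of the uniform distributions on $\{1,\dots,n\}$, as in [14, §2.1]. Residue classes show that $\nu$ is nonatomic. Take $\mathfrak c$ reals $\alpha$ that, together with 1, are linearly independent over $\mathbb Q$. By Weyl's equidistribution theorem, the sets $\{n:n\alpha \bmod 1<\frac12\}$ are at mutual $d_\nu$-distance $\frac12$. Hence $\nu$ has Maharam type $\mathfrak c$. By Theorem 2(a), it takes exactly $\mathfrak c$ VČ classes to determine $\nu$.

**Example 2.C.** The reaping number $\mathfrak r$ is the least size of a family of infinite subsets of $\mathbb N$ such that no one set splits every member into two infinite parts. A class $\mathcal C$ of fewer than $\mathfrak r$ events never determines a purely finitely additive $\mu$.

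To see this, take $X=E_1\supset E_2\supset\cdots$ with empty intersection and $\lim\mu(E_n)>0$. Put $\mu_\infty(F)=\lim\mu(F\cap E_n)$, and let $\pi=n$ on $E_n\setminus E_{n+1}$. If $F\in\mathcal F^\circ(\mathcal C)$ and $\mu_\infty(F)>0$, then $\pi(F)$ is infinite. Choose $R$ splitting all these sets.

On each finite subfield of $\mathcal F^\circ(\mathcal C)$, move the $\mu_\infty$-mass of each atom to a point of that atom in $\pi^{-1}(R)$, and take a pointwise cluster point of the resulting measures. Do the same with the complement of $R$. Adding $\mu-\mu_\infty$ to each gives two different members of $M(\mu,\mathcal C)$.

In the iterated Silver model $\operatorname{cof}(\mathcal N)<\mathfrak r$. So the null events cannot be omitted from Theorem 2(c) in ZFC.

## 3. Discussion

The closest earlier result to Theorems 1 and 2 is due to Cichoń, Kamburelis and Pawlikowski [8]. They showed that $\operatorname{cof}(\mathcal N)$ is the least size of an order-dense subset of the Lebesgue measure algebra. The cardinal $\max\{\operatorname{cof}(\mathcal N),\operatorname{cof}[\tau]^\omega\}$ plays the same role for homogeneous measure algebras of type $\tau$ [10, Ch. 52]. Parts (b) and (c) of Theorem 2 are short consequences of [8], and the idea of coding a sequence by independent events comes from that work.

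The argument of [8] forms a countable union of events with summable probabilities, and needs the union to have small probability. Under finite additivity it can have probability 1. We condition on the events instead, and use Bessel's inequality to control a whole small class at once. The $\sigma$-field enters through a disjointification of the kind used to prove Grothendieck's theorem on $\ell_\infty$.

Theorem 3 uses the forcing and the iteration theorem from Shelah's proof that $\mathfrak u$ can exceed the independence number [12], in the presentation of Chodounský, Fischer and Grebík [7]. What is new is that the forcing preserves the determination of a measure (Lemma 4.5). A similar measure of countable type was constructed under the continuum hypothesis, for a different purpose, by Borodulin-Nadzieja, Cancino-Manríquez and Morawski [6].

Theorem 1 makes no assumption that $\mu$ fails countable additivity. Once finitely additive alternatives are admitted, Lebesgue measure suffers the same indeterminacy. Moreover, Theorem 2(a) says that, for the probabilities it covers, it takes as many small classes to infer every probability as to include every event outright.

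We do not compute the least number of events that, with no further information, determine some nonatomic purely finitely additive probability. It is at least $\max\{\mathfrak r,\operatorname{cof}(\mathcal N)\}$, and Theorem 3 shows that it can equal this bound while lying below $\mathfrak u$.

## 4. Proof

The argument has six steps.

- 4.1 Collect the facts about measure algebras that are needed.
- 4.2 Find a sequence that escapes a given family of finite guesses.
- 4.3 Turn such a sequence into $2^{\mathfrak c}$ probabilities, proving Theorem 1.
- 4.4 Deduce Corollary 1.1 and Theorem 2.
- 4.5 Construct a special probability under the continuum hypothesis.
- 4.6 Keep it determined while raising $\mathfrak u$, proving Theorem 3.

**4.1. The Measure Algebra.** Each probability $\mu$ induces a countably additive probability $\widehat\mu$ on the Stone space of $\mathcal X$. Let $\mathfrak A_\mu$ be the measure algebra of $\widehat\mu$. We identify events with their images in $\mathfrak A_\mu$, where they are metrically dense, and write $\mu$ for the measure on $\mathfrak A_\mu$ as well.

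Two probabilities are at distance 1 exactly when the induced measures are mutually singular. This gives the following fact.

(F) In a family of probabilities at mutual distance 1, all but countably many are at distance 1 from any given probability.

For an infinite cardinal $\tau$, call $\mu$ **$\tau$-rich** if, for each $n\ge1$, $\mathfrak A_\mu$ contains a stochastically independent family
$$\{a_{n,\xi,j}:\xi<\tau,\ j\in\mathbb N\}$$
of elements of measure $2^{-n}$. A nonatomic $\mu$ is $\omega$-rich, because $\mathfrak A_\mu$ is atomless. If $\mathfrak A_\mu$ is the measure algebra of $\{0,1\}^\tau$, then $\mu$ is $\tau$-rich.

We write $(\mathbb B,\lambda)$ for the Lebesgue measure algebra. We also use the fact that every infinite closed subset of the Stone-Čech compactification $\beta\mathbb N$ has $2^{\mathfrak c}$ points [11, Ch. 9].

**4.2. Escaping Finite Guesses.** Bartoszyński's characterization of $\operatorname{cof}(\mathcal N)$ is as follows ([3, §2.3], [5, §5]).

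(B) Let $H:\mathbb N\to\mathbb N$ tend to infinity. Then $\operatorname{cof}(\mathcal N)$ is the least size of a family of maps $\varphi$, with $\varphi(n)\subset\mathbb N$ and $|\varphi(n)|\le H(n)$, such that for each $f\in\mathbb N^{\mathbb N}$ some $\varphi$ in the family has $f(n)\in\varphi(n)$ for all large $n$.

**Lemma 4.1.** *Let $\Phi$ be a family of maps from $\mathbb N$ to the finite subsets of an infinite cardinal $\tau$. Suppose that either*

(i) *$|\Phi|<\max\{\mathfrak d,\operatorname{cof}[\tau]^\omega\}$, or*

(ii) *$|\Phi|<\operatorname{cof}(\mathcal N)$, and each $\varphi\in\Phi$ has $|\varphi(n)|\le2^{3^n}$ for all large $n$.*

*Then for each infinite $S\subset\mathbb N$ there is $f:S\to\tau$ such that every $\varphi\in\Phi$ has $f(n)\notin\varphi(n)$ for infinitely many $n\in S$.*

*Proof.* In case (ii), apply (B) along $S$ to the maps $n\mapsto\varphi(n)\cap\omega$, changed at finitely many places.

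If $|\Phi|<\mathfrak d$, choose $f:S\to\omega$ that is not eventually dominated on $S$ by any of the functions $n\mapsto\max(\{0\}\cup(\varphi(n)\cap\omega))$.

In the remaining case $|\Phi|<\operatorname{cof}[\tau]^\omega$. Use a bijection to regard each $\varphi(n)$ as a finite collection of finite subsets of $\tau$. Let $T_\varphi$ be the countable set of ordinals that occur in some member of some $\varphi(n)$. Choose $\{t_1,t_2,\dots\}\subset\tau$ contained in no $T_\varphi$, and put $f(n)=\{t_1,\dots,t_n\}$. Then $f(n)\notin\varphi(n)$ for all large $n$. $\square$

**4.3. Nonatomic Indeterminacy.** Theorem 1 is the case $\tau=\omega$ of the following.

**Lemma 4.2.** *Let $\mu$ be nonatomic and $\tau$-rich. Suppose that $\mathcal C$ is a union of fewer than $\max\{\operatorname{cof}(\mathcal N),\operatorname{cof}[\tau]^\omega\}$ small classes, or of fewer than $\max\{\mathfrak d,\operatorname{cof}[\tau]^\omega\}$ totally bounded classes. Then the conclusion of Theorem 1 holds.*

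*Proof.* Add to $\mathcal C$ the cells of a sequence of finite partitions witnessing that $\mu$ is nonatomic. This adds countably many one-element classes, and it makes every member of $M(\mu,\mathcal C)$ nonatomic.

Given $k$ and finitely many of the classes, with union $\mathcal E$, let $\mathcal D$ consist of the Boolean combinations of at most $k$ members of $\mathcal E$. Then
$$N(\epsilon,\mathcal D)\le2^{2^k}N(\epsilon/k,\mathcal E)^k.$$
So $\mathcal D$ is small in the first case and totally bounded in the second. The classes $\mathcal D$ form an upward directed family with union $\mathcal F^\circ(\mathcal C)$, and their number is still below the relevant bound.

*Step 1: few conditioning events are detected.* Fix $n$ and put $p=2^{-n}$. The functions $(1_{a_{n,\xi,j}}-p)/\sqrt{p(1-p)}$ are orthonormal. For any event $G$, Bessel's inequality therefore gives
$$\sum_{\xi,j}\big(\mu(G\mid a_{n,\xi,j})-\mu(G)\big)^2\le2^n. \tag{2}$$
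Define
$$\varphi_{\mathcal D}(n)=\big\{\xi:\ |\mu(E\mid a_{n,\xi,j})-\mu(E)|>3/n\ \text{ for some }E\in\mathcal D\text{ and some }j\big\}.$$
If $d_\mu(E,G)\le2^{-n}/n$, then replacing $E$ by $G$ changes each of the two terms in this definition by at most $1/n$. By (2), at most $n^22^n$ pairs $(\xi,j)$ give $G$ a deviation above $1/n$. Hence
$$|\varphi_{\mathcal D}(n)|\le n^22^n\,N(2^{-n}/n,\mathcal D).$$
This is finite when $\mathcal D$ is totally bounded. When $\mathcal D$ is small, it is $\exp(O(n2^n))$, and so at most $2^{3^n}$ for large $n$.

*Step 2: a filter along which nothing is detected.* Partition $\mathbb N$ into infinite sets $S_1,S_2,\dots$, and apply Lemma 4.1 on each. This gives $f:\mathbb N\to\tau$ such that every set
$$I_{\mathcal D}=\{n:f(n)\notin\varphi_{\mathcal D}(n)\}$$
meets every $S_i$ in an infinite set. The sets $I_{\mathcal D}$ are downward directed.

Let $K$ be the set of free ultrafilters containing all the $I_{\mathcal D}$. It is closed in $\beta\mathbb N$, and for each $i$ it has a member containing $S_i$. Thus $K$ is infinite, and so $|K|=2^{\mathfrak c}$.

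*Step 3: the probabilities.* Recursively choose $a_n=a_{n,f(n),j(n)}$ and events $A_n$. Given $A_1,\dots,A_{n-1}$, inequality (2) lets us choose $j(n)$ so that
$$\mu(A_i\mid a_n)\le\mu(A_i)+2^{-i}\qquad(i<n).$$
Then choose $A_n$ with $\mu(A_n\Delta a_n)\le4^{-n}$. Let $\mu_n$ be the probability $E\mapsto\mu(E\mid a_n)$ on $\mathcal X$. Since $\mu(A_i)\le2^{1-i}$, we have
$$\mu_n(A_n)\ge1-2^{-n},\qquad \mu_n(A_i)\le2^{2-i}\quad(i<n). \tag{3}$$

For $u\in K$, set $\mu_u(E)=\lim_{n\to u}\mu_n(E)$. If $E\in\mathcal D$, then $|\mu_n(E)-\mu(E)|\le3/n$ for all $n\in I_{\mathcal D}$. Therefore $\mu_u\in M(\mu,\mathcal C)$.

*Step 4: the distances.* For $n\ge m$, put
$$V_{m,n}=A_n\setminus\bigcup_{m\le i<n}A_i.$$
For fixed $m$ these events are disjoint, and (3) gives $\mu_n(V_{m,n})\ge1-2^{4-m}$. For $S\subset\mathbb N$, let $V_m(S)$ be the union of the $V_{m,n}$ over $n\in S$ with $n\ge m$. It is an event because $\mathcal X$ is a $\sigma$-field, and
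$$\mu_u(V_m(S))\ge1-2^{4-m}\quad\text{whenever }S\in u. \tag{4}$$

Distinct ultrafilters contain disjoint sets $S$ and $S'$, and then $V_m(S)$ and $V_m(S')$ are disjoint. Letting $m\to\infty$ in (4) shows that the $\mu_u$ are at mutual distance 1.

For fixed $m$, the events $V_m(\{k,k+1,\dots\})$ decrease to $\varnothing$ as $k\to\infty$. So (4) also shows that each $\mu_u$ is purely finitely additive. By (F), all but countably many of the $\mu_u$ are at distance 1 from $\mu$. $\square$

**4.4. Atoms and Sharpness.**

*Proof of Corollary 1.1.* First let $\mu$ be a purely finitely additive point mass, with $|\mathcal C|<\mathfrak u$. Choose $X=E_1\supset E_2\supset\cdots$ with empty intersection and $\mu(E_n)=1$. Let $\pi=n$ on $E_n\setminus E_{n+1}$, and add the $E_n$ to $\mathcal C$.

The sets $\pi(F)$, for $F\in\mathcal F^\circ(\mathcal C)$ with $\mu(F)=1$, generate a free filter on $\mathbb N$. If only finitely many ultrafilters extended it, then adding one set would generate a free ultrafilter from fewer than $\mathfrak u$ sets. So the closed set of its ultrafilter extensions is infinite, and has $2^{\mathfrak c}$ points.

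For each such extension $u$, the events $F\cap\pi^{-1}(S)$, $S\in u$, have the finite intersection property. They therefore all have probability 1 under some point mass, which lies in $M(\mu,\mathcal C)$. Distinct $u$ give distinct point masses, and distinct point masses are at distance 1.

For general $\mu$, the Sobczyk-Hammer decomposition [13] gives $\mu=\sum_jw_j\rho_j$. The sum is finite or countable, the weights are positive, and each $\rho_j$ is nonatomic or a point mass. Each $\rho_j$ is purely finitely additive, because $w_j\rho_j\le\mu$.

By Theorem 1 and the first part, each $M(\rho_j,\mathcal C)$ contains $2^{\mathfrak c}$ probabilities at mutual distance 1. By (F), it contains $2^{\mathfrak c}$ probabilities $\rho_j'$ at distance 1 from $\mu$. Every resulting mixture $\sum_jw_j\rho_j'$ lies in $M(\mu,\mathcal C)$ and is at distance 1 from $\mu$. Varying one component gives $2^{\mathfrak c}$ different mixtures. $\square$

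*Proof of Theorem 2.* (a) For countable $\tau$, the lower bounds are Theorem 1.

Suppose that $\tau$ has uncountable cofinality. By Maharam's theorem [10, Ch. 33], $\mathfrak A_\mu$ is a countable product of homogeneous algebras, and the supremum of their types is $\tau$. So there is a nonzero $e\in\mathfrak A_\mu$ below which the normalized algebra is that of $\{0,1\}^\tau$.

The probability $\nu=\mu(\cdot\mid e)$ is nonatomic and $\tau$-rich. Since $d_\nu\le d_\mu/\mu(e)$, classes that are small or totally bounded for $\mu$ remain so for $\nu$. If the number of classes is below the stated value, Lemma 4.2 gives $\nu'\ne\nu$ in $M(\nu,\mathcal C)$. Then $\mu+\mu(e)(\nu'-\nu)$ is a member of $M(\mu,\mathcal C)$ other than $\mu$.

For the upper bounds, fix a dense set of $\tau$ events and a cofinal family of $\operatorname{cof}[\tau]^\omega$ countable subsets of it. Every event $E$ lies in the closure of one such subset $\{T_1,T_2,\dots\}$. Hence there is $f$ with $d_\mu(E,T_{f(n)})\le2^{-n}$ for all $n$.

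For each such subset, each $m$, and each $\varphi$ in a family given by (B) with $H(n)=n$, form the class
$$\{E:\ \text{for every }n\ge m\text{ there is }i\in\varphi(n)\text{ with }d_\mu(E,T_i)\le2^{-n}\}.$$
These classes cover $\mathcal X$. Each satisfies $N(2^{-n},\cdot)\le n$ for $n\ge m$, and so is small. Taking instead $\varphi(n)=\{1,\dots,g(n)\}$, with $g$ in a dominating family, gives a cover by totally bounded classes. The numbers of classes are as stated.

(b), (c) Suppose that $h:\mathcal X\to\mathbb B$ is a Boolean homomorphism onto $\mathbb B$ and that $\mu=\lambda\circ h$. By [8], there are $\operatorname{cof}(\mathcal N)$ nonzero elements of $\mathbb B$ such that every nonzero element lies above one of them. Let $\mathcal C$ consist of one preimage of each.

For every event $E$ and every $\epsilon>0$, some finite union $F$ of members of $\mathcal C$ has $\mu(F\setminus E)=0$ and $\mu(F)>\mu(E)-\epsilon$. If $\mu'\in M(\mu,\mathcal C)$ vanishes on the $\mu$-null events, it follows that $\mu'(E)\ge\mu(E)$ for all $E$. Thus $\mu'=\mu$.

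For (b), take $h$ to be the quotient map, and add to $\mathcal C$ a cofinal family of $\operatorname{cof}(\mathcal N)$ Borel null sets.

For (c), the algebra of subsets of $\mathbb N$ modulo finite sets contains a free subalgebra on $\mathfrak c$ generators. Map this subalgebra onto $\mathbb B$, and extend by Sikorski's theorem [4]. This gives a homomorphism $h_0$ from the subsets of $\mathbb N$ onto $\mathbb B$ that sends finite sets to 0.

Partition $X$ into nonempty events $D_1,D_2,\dots$, pick $x_n\in D_n$, and put $h(E)=h_0(\{n:x_n\in E\})$. Then $h$ is onto, so $\mu$ is nonatomic and of countable type. Each $D_n$ is null, so $\mu$ is purely finitely additive. $\square$

**4.5. A Probability Under the Continuum Hypothesis.** From here on we work on $\omega=\{0,1,\dots\}$. A filter $\mathcal U$ is a **P-filter** if, for any countably many members, some member is contained in each of them modulo a finite set. It is **rare** if for every $g:\omega\to\omega$ there is $Y\in\mathcal U$ with $n'>g(n)$ whenever $n<n'$ are in $Y$.

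**Lemma 4.3.** *Assume the continuum hypothesis. There is a homomorphism $h$ from the subsets of $\omega$ onto $\mathbb B$, sending finite sets to 0, such that $h^{-1}(1)$ is a rare P-filter.*

*Proof.* List the subsets of $\omega$, the elements of $\mathbb B$ and the increasing functions as $E_\alpha$, $b_\alpha$ and $g_\alpha$, for $\alpha<\omega_1$. We define $h$ on an increasing chain of countable fields, starting with the finite and cofinite sets and taking unions at limits.

By Sikorski's criterion [4], a set $D$ can be adjoined with value $b$ provided that every $G$ in the current field satisfies
$$G\subset D\Rightarrow h(G)\le b,\qquad G\cap D=\varnothing\Rightarrow h(G)\wedge b=0.$$
Stage $\alpha$ has three parts.

First adjoin $E_\alpha$, with value $\bigvee\{h(G):G\subset E_\alpha\}$.

Next adjoin a set that splits every infinite member of the current field, with value $b_\alpha$. Only finite $G$ are then relevant to the criterion.

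Finally, list the current sets of value 1 as $Y_0,Y_1,\dots$. List those of nonzero value as $G_0,G_1,\dots$, each infinitely often. Choose increasing integers
$$n_i\in G_i\cap Y_0\cap\dots\cap Y_i,\qquad n_{i+1}>g_\alpha(n_i).$$
This is possible because sets of nonzero value are infinite. The set $\{n_0,n_1,\dots\}$ meets every set of nonzero value, so it can be adjoined with value 1.

The first part makes $h$ total, the second makes it onto, and the third makes $h^{-1}(1)$ a rare P-filter. $\square$

**4.6. Raising the Ultrafilter Number.** Start with a model $V$ of the generalized continuum hypothesis. In $V$, take $h$ from Lemma 4.3, and put $\mu=\lambda\circ h$ and $\mathcal F=h^{-1}(1)$. Call the subsets of $\omega$ that lie in $V$ **old**.

Call an extension of $V$ **good** if each of its subsets of $\omega$ either contains a member of $\mathcal F$ or is contained in an old set of measure less than 1.

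A proper forcing has the *Sacks property* if every new sequence $(z_k)_{k\ge1}$ of ground-model objects satisfies $z_k\in Z_k$ for some ground-model sequence with $|Z_k|\le2^k$. Such a forcing is also *bounding*: every new function $\omega\to\omega$ is dominated by one from the ground model.

In an extension of $V$ by such a forcing, the following holds for rational $\epsilon>0$.

(S) If $N_1,N_2,\dots$ are old sets with $\mu(N_k)\le\epsilon4^{-k}$, there is a sequence $(N_k')$ in $V$ with $N_k\subset N_k'$ and $\mu(N_k')\le\epsilon2^{-k}$.

Indeed, let $N_k'$ be the union of the sets in $Z_k$ of measure at most $\epsilon4^{-k}$.

**Lemma 4.4.** *In a good extension of $V$ by a proper forcing with the Sacks property, $\mu$ has exactly one extension to all subsets of $\omega$.*

*Proof.* An extension exists by compactness. Given $A\subset\omega$, let $a$ and $a'$ be the suprema of the measures of the old subsets of $A$ and of $A^c$. It suffices to show that $a+a'=1$. Suppose that $a+a'<1-\epsilon$, with $\epsilon>0$ rational.

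Choose increasing sequences of old sets $L_k\subset A$ and $L_k'\subset A^c$, $k\ge0$, whose measures tend to $a$ and $a'$. Passing to subsequences, arrange that $M_k=L_k\cup L_k'$ satisfies $\mu(M_k\setminus M_{k-1})\le\epsilon4^{-k}$. Apply (S) to these differences.

Since $h$ is onto in $V$, there is an old set $R$ such that $h(R)$ is the complement of $h(M_0)\vee\bigvee_kh(N_k')$. Then $\mu(R)>0$, and $\mu(R\cap M_k)=0$ for all $k$.

Apply goodness to $A\cup R^c$. If it contains some $Y\in\mathcal F$, then $Y\cap R$ is an old subset of $A\cap R$ of positive measure. Otherwise it is contained in an old set of measure less than 1, whose complement is an old subset of $A^c\cap R$ of positive measure. Adding this subset to $L_k$, or to $L_k'$, for large $k$ contradicts the definition of $a$ or of $a'$. $\square$

We now recall Shelah's forcing $\mathbb Q_U$ for a free ultrafilter $U$, in the form given in [7, §4]. Consider a tree $T\subset2^{<\omega}$ without terminal nodes, for which there are levels $\ell_0<\ell_1<\cdots$ such that a node has two successors exactly when its length is some $\ell_k$. A branch $x$ is specified by the free choices $y_k=x(\ell_k)$.

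Let $e_k$ be the set of $m\ge\ell_k$ for which $x(m)+y_k \bmod 2$ is the same on all branches. The sets $e_k$ are disjoint. The tree $T$ belongs to $\mathbb Q_U$ if
$$e_k\notin U\ \text{ for every }k,\qquad\bigcup_ke_k\in U.$$
The order is inclusion.

For $s\in2^k$, let $T_s$ be the subtree on which $(y_0,\dots,y_{k-1})=s$. For each $k$, these subtrees form a maximal antichain below $T$. We use three published results.

(Q1) $\mathbb Q_U$ is proper and has the Sacks property. It adds a subset of $\omega$ that neither contains nor is disjoint from any member of $U$ [7, Lemma 16, Proposition 19].

(Q2) If $\dot A$ names a subset of $\omega$, then below every condition there is a $T$ such that $T_s$ decides whether $n\in\dot A$, for all $n$ and all $s\in2^{n+1}$ [7, Corollary 21].

(Q3) Let $\mathcal F$ be a rare P-filter in a model of the continuum hypothesis. Consider a countable support iteration, of limit length, of proper bounding forcings. Suppose that every proper initial segment forces that each subset of $\omega$ either contains a member of $\mathcal F$ or is contained in a ground-model set outside $\mathcal F$. Then so does the whole iteration ([12, Lemma 3.2]; see also [7]).

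We also need a way to prune conditions. Suppose that $\bigcup_{k\in J}e_k\notin U$, and prescribe each $y_k$, $k\in J$, as a function of $y_0,\dots,y_{k-1}$. The resulting subtree is again a condition. Its branching levels are the $\ell_k$ with $k\notin J$. The set $D=\bigcup_{k\notin J}e_k$ belongs to $U$, and the new set attached to $\ell_k$ meets $D$ exactly in $e_k$. So none of the new sets belongs to $U$, while their union does.

**Lemma 4.5.** *Let $W$ be a good extension of $V$ by a proper forcing with the Sacks property, and let $U$ be a free ultrafilter in $W$. Then every $\mathbb Q_U$-generic extension of $W$ is good.*

*Proof.* Work in $W$. Suppose that $T$ forces that $\dot A$ is contained in no old set of measure less than 1. Fix a rational $\epsilon>0$. We find a condition below $T$ forcing that $\dot A$ contains an old set of measure greater than $1-\epsilon$. We may assume that $T$ is as in (Q2).

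For each finite binary sequence $s$, put
$$Y_s=\{n:\ T_s\text{ does not force }n\notin\dot A\}.$$
Since $T_s$ forces $\dot A\subset Y_s$, the set $Y_s$ is contained in no old set of measure less than 1. As $W$ is good, $Y_s$ contains a member of $\mathcal F$.

By properness, any countably many members of $\mathcal F$ lie in a countable subfamily of $\mathcal F$ that belongs to $V$. So some $Y\in\mathcal F$ has $Y\setminus Y_s$ finite for all $s$. Because $W$ is a bounding extension, there is $g\in V$ with
$$Y\setminus Y_s\subset[0,g(n)]\quad\text{for all }n\text{ and all }s\in2^{n+1}.$$
Using rareness, shrink $Y$ within $\mathcal F$ so that its increasing enumeration satisfies $n_i>g(n_{i-1})$.

For $i\ge1$ and $s\in2^{n_{i-1}+1}$, we now have $n_i\in Y_s$. By (Q2), $s$ has an extension $s'\in2^{n_i+1}$ such that $T_{s'}$ forces $n_i\in\dot A$. In other words, whatever the earlier choices were, we can put $n_i$ into $\dot A$ by prescribing the $y_k$ for $k$ in the interval
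$$J_i=(n_{i-1},n_i].$$
These intervals are disjoint.

In $V$, partition $Y\setminus\{n_0\}$ into finitely many sets $P$ of measure less than $\epsilon$. The corresponding sets
$$\bigcup_{n_i\in P}\ \bigcup_{k\in J_i}e_k$$
are disjoint, so at most one of them belongs to $U$. Discard that cell if there is one, and let $B$ be the union of the remaining cells. Then $B$ is old and $\mu(B)>1-\epsilon$.

With $J=\bigcup_{n_i\in B}J_i$, we have $\bigcup_{k\in J}e_k\notin U$. Making the prescriptions above for all $n_i\in B$ therefore gives a condition below $T$, and this condition forces $B\subset\dot A$.

The same argument applies below every extension of $T$. So, in a generic extension by a filter containing $T$, the set $A$ contains old sets $B_k$ with $\mu(B_k)\ge1-4^{-k}$. This model is again an extension of $V$ by a proper forcing with the Sacks property. Apply (S) to the complements of the $B_k$. We obtain a sequence in $V$ of sets $B_k'\subset A$ with $\mu(B_k')\ge1-2^{-k}$. Their union belongs to $\mathcal F$ and is contained in $A$. $\square$

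*Proof of Theorem 3.* Over $V$, iterate forcings $\mathbb Q_U$ with countable support for $\omega_2$ steps. By the standard iteration theorems [3, Ch. 6], the iteration and its initial segments are proper and have the Sacks property. The iteration has the $\aleph_2$-chain condition, and the final model satisfies $\mathfrak c=\aleph_2$. Every family of $\aleph_1$ subsets of $\omega$ in the final model appears at an intermediate stage.

Since $2^{\aleph_1}=\aleph_2$ in $V$, we can arrange by bookkeeping that each such family is considered at some stage after it appears. If at that stage it generates a free ultrafilter $U$, force with $\mathbb Q_U$. At other stages use any free ultrafilter.

A family that generated a free ultrafilter in the final model would do so in every intermediate model containing it. By (Q1), this is impossible for a family of size $\aleph_1$. Hence $\mathfrak u=\aleph_2$, and Corollary 1.1 gives the rest of (b).

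By Lemma 4.5 at successor stages and (Q3) at limit stages, the final model is good. By Lemma 4.4, $\mu$ has a unique extension to all subsets of $\omega$ there. This extension is nonatomic because $\mu$ is, and it is purely finitely additive because it vanishes on finite sets. It is determined by the class of old sets, which has cardinality $\aleph_1$. This proves (a). $\square$
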